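\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Es}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{Robust fixed-lag smoothing: a direct proof of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Yi and Zorzi which characterizes the minimax fixed-lag smoother under an incremental Kullback-Leibler constraint. In the nominal model the Kalman error is independent of the observation. We enlarge the covariance of this error and leave the observation unchanged. One saddle point inequality then follows from independence, and the other from $\ln u\leq u-1$. The argument covers every tolerance, non-Gaussian models and nonlinear estimators, without calculus of variations, duality or a reduction to a Gaussian game. Moreover, it shows that the least favorable model is unique. Finally, a reflection explains why the same estimator is optimal for other divergences.
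\end{abstract}

\end{frontmatter}

\section{Introduction}

A fixed-lag smoother waits for a prescribed number of additional observations before it estimates a state. For a linear Gaussian model it is a Kalman predictor for a vector of stacked states, see \cite{Moore}. Its optimality, however, is tied to the nominal model, which is seldom exact.

One way to account for this is to let an adversary, called nature, choose the model in a Kullback-Leibler (KL) ball, see \cite{HS}. Levy and Nikoukhah solved the static game \cite{LN04}: the nominal estimator remains optimal, and only its error covariance changes. They then obtained a robust filter by imposing one constraint at each time step \cite{LN13}. Related results concern other divergences \cite{Z17}, degenerate densities \cite{YZdeg} and nonlinear models \cite{YZsigma}. The smoothing game was solved by Yi and Zorzi \cite[Theorem 3]{YZ}, and their theorem is our subject.

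The proofs known to us follow two routes. The first is parametric. In \cite{YZ}, a variational lemma, for whose proof the reader is sent to \cite{YZdeg}, turns the dynamic game into a static game among Gaussian densities. The latter is solved through first and second variations in the mean and in the covariance, block factorizations and a matrix derivative. The second route, which is shorter and is the closest to ours, was taken by Fau\ss, Dytso and Poor \cite[Section III]{FDP} for the static game with unweighted error. They optimize a Lagrangian over all densities by a quoted lemma, take a G\^ateaux derivative in the estimator, check stationarity by the Woodbury identity, and return to the constrained problem by strong duality.

In this paper we prove the smoothing theorem without any of these auxiliary optimization problems. We use the nominal error and the observation as coordinates. The nominal density is then a product of two factors, and nature replaces one of them. The result is still a product, which gives the inequality for the estimator. Its log-likelihood ratio is an affine function of the loss, which gives the inequality for nature. Both are checked in the dynamic game itself, and only elementary facts on Gaussian vectors are taken for granted.

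The ingredients are known, and our contribution is to show that they suffice. The exponential form of the least favorable density goes back to \cite{LN04,LN13}, and our coordinates are the probabilistic counterpart of the block factorization in \cite{LN13}. The equation for the multiplier is written in terms of eigenvalues in \cite{FDP}, where it is also observed that the exponential change of density preserves the conditional mean. Certifying an exponential density by Gibbs' inequality is classical, see e.g. \cite{Csiszar}.

Section \ref{sec_2} states the game, and Section \ref{sec_3} contains the whole proof. Sections \ref{sec_4} and \ref{sec_5} are complements on the least favorable model and on other ambiguity sets. Section \ref{sec_6} concludes.

\section{Problem Formulation}\label{sec_2}

The setting is that of \cite{YZ}. The state $x_t\in\mathbb R^n$ and the observation $y_t\in\mathbb R^m$ nominally obey
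\begin{equation}\label{model}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,
\end{equation}
where $v_t\sim\mathcal N(0,I_{n+m})$ is independent of the past, $\mathrm{rank}(B)=n$, $\mathrm{rank}(D)=m$ and $BD^\top=0$. Thus the square matrix $[\,B^\top\;D^\top\,]^\top$ has independent rows and is invertible. Given a lag $L\geq1$, the vector $\xi_t=[\,x_t^\top\,\cdots\,x_{t-L}^\top\,]^\top$ satisfies
\[
\xi_{t+1}=\tilde A\xi_t+\tilde Bv_t,\qquad y_t=\tilde C\xi_t+\tilde Dv_t,\qquad x_{t-L+1}=\tilde H\xi_{t+1},
\]
with
\[
\tilde A=\begin{bmatrix}A&0&\cdots&0\\ I&&&0\\ &\ddots&&\vdots\\ &&I&0\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}B\\0\\ \vdots\\0\end{bmatrix},\qquad
\begin{aligned}\tilde C&=[\,C\;0\,\cdots\,0\,],\\ \tilde D&=D,\\ \tilde H&=[\,0\,\cdots\,0\;I\,].\end{aligned}
\]
Put $z_t=[\,\xi_{t+1}^\top\;y_t^\top\,]^\top$. Its nominal transition density $\phi_t(z_t|\xi_t)$ lives on an affine subspace which depends on $\xi_t$.

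Fix the past observations $Y_{t-1}=\{y_0,\ldots,y_{t-1}\}$ and an a priori density $\tilde f_t(\xi_t|Y_{t-1})$. We call $\phi_t(z_t|\xi_t)\tilde f_t(\xi_t|Y_{t-1})$ the \emph{nominal law}, and $\Es$ always denotes expectation under it. Nature replaces $\phi_t$ by a function $\tilde\phi_t$ on the same subspace. We describe this choice by the ratio $\rho=\tilde\phi_t/\phi_t$, a measurable function of $(\xi_t,z_t)$. In this notation, the ambiguity set of \cite{YZ} with tolerance $c_t>0$ is
\begin{equation}\label{ball}
\mathcal B_t=\{\,\rho\geq0\ :\ \Es[\rho]=1,\ \ \Es[\rho\ln\rho]\leq c_t\,\},
\end{equation}
where $0\ln0=0$. As in \cite{LN13,YZ}, the normalization is imposed on the joint density $\tilde\phi_t\tilde f_t$, see Remark \ref{rem_norm}. The maximizer found below is strictly positive, so it does not matter whether $\rho$ is allowed to vanish.

The cost of an estimator $g$ is
\[
J_t(\rho,g)=\tfrac12\,\Es\big[\rho\,\|\tilde H(\xi_{t+1}-g(y_t))\|^2\big],
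\]
and $\mathcal G_t$ consists of the measurable $g$ with $\Es[\rho\|g(y_t)\|^2]<\infty$ for all $\rho\in\mathcal B_t$.

\begin{prob}\label{game}
Find an estimator attaining $\displaystyle\min_{g\in\mathcal G_t}\sup_{\rho\in\mathcal B_t}J_t(\rho,g)$, together with the least favorable choice of nature.
\end{prob}

A solution $g$ gives $\hat\xi_{t+1}=g(y_t)$ and the smoothed state $\hat x_{t-L+1|t}=\tilde H\hat\xi_{t+1}$.

\section{Robust smoothing}\label{sec_3}

All we need to know about the KL divergence is Gibbs' inequality.

\begin{lem}\label{gibbs}
Let $\rho\geq0$ satisfy $\Es[\rho]=1$ and $\Es[\rho\ln\rho]<\infty$. Let $\sigma$ be bounded below by a positive constant, with $\Es[\sigma]=1$. Then $\Es[\rho\ln\sigma]\leq\Es[\rho\ln\rho]$, with equality only if $\rho=\sigma$ almost surely.
\end{lem}

\begin{pf}
We have $\rho\ln\sigma\leq\rho\ln\rho+\sigma-\rho$, with equality only where $\rho=\sigma$. This is clear if $\rho=0$, and otherwise it is $\ln u\leq u-1$ at $u=\sigma/\rho$. The right side is integrable and the left side is at least a constant multiple of $\rho$, so we may take expectations. \qed
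\end{pf}

From now on $\tilde f_t(\xi_t|Y_{t-1})\sim\mathcal N(\hat\xi_t,\tilde V_t)$ with $\tilde V_t>0$. The usual Kalman quantities are
\begin{align*}
R_t&=\tilde C\tilde V_t\tilde C^\top+\tilde D\tilde D^\top>0,\qquad \tilde G_t=\tilde A\tilde V_t\tilde C^\top R_t^{-1},\\
g_t^0(y_t)&=\tilde A\hat\xi_t+\tilde G_t(y_t-\tilde C\hat\xi_t),\\
\tilde P_{t+1}&=\tilde A\tilde V_t\tilde A^\top-\tilde G_tR_t\tilde G_t^\top+\tilde B\tilde B^\top .
\end{align*}
Let $e=\xi_{t+1}-g_t^0(y_t)$. The change of coordinates $z_t\mapsto(e,y_t)$ is affine and invertible.

\begin{lem}\label{product}
We have $\tilde P_{t+1}>0$. Under the nominal law, $e\sim\mathcal N(0,\tilde P_{t+1})$ and $y_t\sim\mathcal N(\tilde C\hat\xi_t,R_t)$ are independent.
\end{lem}

\begin{pf}
The linear map $(\xi_t,v_t)\mapsto z_t$ is onto: the blocks $x_t,\ldots,x_{t-L+1}$ are copied from $\xi_t$, after which $v_t$ can give $(x_{t+1},y_t)$ any value. Since $(\xi_t,v_t)$ is a non-degenerate Gaussian vector, so are $z_t$ and $(e,y_t)$. Next, $\Es[e]=0$ and $\Cov(e,y_t)=\tilde A\tilde V_t\tilde C^\top-\tilde G_tR_t=0$. Hence $e$ and $y_t$ are independent, and $\Cov(e)=\Cov(\xi_{t+1})-\tilde G_tR_t\tilde G_t^\top=\tilde P_{t+1}$. \qed
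\end{pf}

We now state and prove \cite[Theorem 3]{YZ}. The largest eigenvalue of a symmetric matrix is denoted by $r(\cdot)$.

\begin{thm}\label{main}
For the model (\ref{model}), let $\tilde f_t(\xi_t|Y_{t-1})\sim\mathcal N(\hat\xi_t,\tilde V_t)$ with $\tilde V_t>0$, and let $c_t>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Exactly one $\lambda_t>r(\tilde H\tilde P_{t+1}\tilde H^\top)$ satisfies $\gamma(\lambda_t)=c_t$, where
\[
\gamma(\lambda)=\tfrac12\big[\tr(S_\lambda^{-1}-I)+\ln\det S_\lambda\big],\qquad S_\lambda=I-\lambda^{-1}\tilde H^\top\tilde H\tilde P_{t+1}.
\]
The matrix $\tilde V_{t+1}=(\tilde P_{t+1}^{-1}-\lambda_t^{-1}\tilde H^\top\tilde H)^{-1}$ exists and is positive definite.
\item[(ii)] The estimator $g_t^0$ belongs to $\mathcal G_t$ and solves Problem \ref{game}. More precisely, there is a least favorable $\rho^0\in\mathcal B_t$ such that, for all $\rho\in\mathcal B_t$ and $g\in\mathcal G_t$,
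\begin{equation}\label{saddle}
J_t(\rho,g_t^0)\leq J_t(\rho^0,g_t^0)\leq J_t(\rho^0,g).
\end{equation}
\item[(iii)] Given $Y_t$, the vector $\xi_{t+1}$ is $\mathcal N(g_t^0(y_t),\tilde P_{t+1})$ under the nominal law and $\mathcal N(g_t^0(y_t),\tilde V_{t+1})$ under the least favorable law $\rho^0\phi_t\tilde f_t$. Under the latter, the density $\tilde f_t^0(z_t|Y_{t-1})$ of $z_t$ is Gaussian and non-degenerate.
\end{enumerate}
\end{thm}

\begin{pf}
Write $H,P,V$ for $\tilde H,\tilde P_{t+1},\tilde V_{t+1}$.

\smallskip\noindent\emph{The multiplier.}
Let $p_1\geq\dots\geq p_n>0$ be the eigenvalues of $HPH^\top$. The matrix $S_\lambda$ is block triangular, with diagonal blocks $I_{nL}$ and $I_n-\lambda^{-1}HPH^\top$. For $\lambda>p_1$ its eigenvalues are therefore positive, and
\begin{equation}\label{scalar}
\gamma(\lambda)=\frac12\sum_{i=1}^n(s_i-1-\ln s_i),\qquad s_i=\frac1{1-p_i/\lambda}>1.
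\end{equation}
The function $s-1-\ln s$ increases strictly from $0$ to $\infty$ on $[1,\infty)$. Hence $\gamma$ decreases continuously and strictly from $\infty$ to $0$ on $(p_1,\infty)$, and it equals $c_t$ exactly once. Fix this $\lambda=\lambda_t$ and put $S=S_\lambda$. The symmetric matrix $P^{-1}-\lambda^{-1}H^\top H=SP^{-1}$ is congruent to $P^{1/2}SP^{-1/2}$, which has the same eigenvalues as $S$. Thus $V>0$ and $S=V^{-1}P$, which proves (i).

\smallskip\noindent\emph{The choice of nature.}
Let $\nu_K$ be the density of $\mathcal N(0,K)$, and define
\begin{equation}\label{tilt}
\rho^0=\frac{\nu_V(e)}{\nu_P(e)}=\sqrt{\det S}\,\exp\Big(\frac{\|He\|^2}{2\lambda}\Big).
\end{equation}
By Lemma \ref{product}, the nominal density of $(e,y_t)$ is $\nu_P(e)\,\nu_{R_t}(y_t-\tilde C\hat\xi_t)$. Multiplication by $\rho^0$ turns it into
\begin{equation}\label{newlaw}
\nu_V(e)\,\nu_{R_t}(y_t-\tilde C\hat\xi_t).
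\end{equation}
This gives $\Es[\rho^0]=1$ and, since $\xi_{t+1}=g_t^0(y_t)+e$, all the distributions claimed in (iii).

Taking logarithms in (\ref{tilt}), we get for every $\rho\geq0$ of mean one
\begin{equation}\label{key}
\Es[\rho\ln\rho^0]=\lambda^{-1}J_t(\rho,g_t^0)+\tfrac12\ln\det S .
\end{equation}
By (\ref{newlaw}),
\begin{equation}\label{value}
2\lambda^{-1}J_t(\rho^0,g_t^0)=\tr(\lambda^{-1}H^\top HV)=\tr\big((P^{-1}-V^{-1})V\big)=\tr(S^{-1}-I).
\end{equation}
So (\ref{key}) at $\rho=\rho^0$ reads $\Es[\rho^0\ln\rho^0]=\gamma(\lambda)=c_t$, and $\rho^0\in\mathcal B_t$.

\smallskip\noindent\emph{The saddle point.}
For $\rho\in\mathcal B_t$, Lemma \ref{gibbs} gives
\begin{equation}\label{left}
\Es[\rho\ln\rho^0]\leq\Es[\rho\ln\rho]\leq c_t=\Es[\rho^0\ln\rho^0].
\end{equation}
By (\ref{key}), this is the first inequality in (\ref{saddle}). Under (\ref{newlaw}), the error $e$ is centered and independent of $y_t$. Integrating over $e$ first, we obtain for every measurable $g$
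\begin{equation}\label{right}
J_t(\rho^0,g)=J_t(\rho^0,g_t^0)+\tfrac12\,\Es\big[\|H(g(y_t)-g_t^0(y_t))\|^2\big],
\end{equation}
which gives the second. Consequently $\sup_\rho J_t(\rho,g)\geq J_t(\rho^0,g_t^0)=\max_\rho J_t(\rho,g_t^0)$.

It remains to check that $g_t^0\in\mathcal G_t$. Since $g_t^0(y_t)$ is nominally Gaussian, $M=\Es[\exp(\varepsilon\|g_t^0(y_t)\|^2)]$ is finite for some $\varepsilon>0$. Lemma \ref{gibbs} with $\sigma=M^{-1}\exp(\varepsilon\|g_t^0(y_t)\|^2)$ gives $\varepsilon\,\Es[\rho\|g_t^0(y_t)\|^2]\leq c_t+\ln M$ for all $\rho\in\mathcal B_t$. \qed
\end{pf}

The theorem can be iterated, as in \cite[Corollary 1]{YZ}.

\begin{corollary}
If $\xi_0\sim\mathcal N(\hat\xi_0,\tilde V_0)$ with $\tilde V_0>0$, and each least favorable a posteriori density serves as the next a priori density, then the conclusions of Theorem \ref{main} hold at every $t\geq0$.
\end{corollary}

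\begin{pf}
Parts (i) and (iii) at time $t$ supply the hypothesis at time $t+1$. \qed
\end{pf}

\begin{rmk}
Formula (\ref{scalar}) involves only the $n\times n$ block $\tilde H\tilde P_{t+1}\tilde H^\top$, whatever the lag. Hence the proof also contains the reduction in dimension which is derived separately in \cite[Proposition 1]{YZ} for the efficient implementation.
\end{rmk}

\section{Least-Favorable Model}\label{sec_4}

The equality cases in the proof identify all solutions of the game, and they show that $\lambda_t$ is the Lagrange multiplier of the constraint. We keep the same notation.

\begin{proposition}\label{unique}
The value of the game is $J^0=\frac12\sum_{i=1}^np_is_i$. Up to null sets, $\rho^0$ is the only maximizer of $\inf_gJ_t(\rho,g)$ in $\mathcal B_t$, and $g\in\mathcal G_t$ solves Problem \ref{game} if and only if $Hg=Hg_t^0$. Moreover, $\rho^0$ maximizes $J_t(\rho,g_t^0)-\lambda_t\Es[\rho\ln\rho]$ among all $\rho\geq0$ of mean one and finite divergence.
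\end{proposition}

\begin{pf}
The value follows from (\ref{value}) and $\lambda(s_i-1)=p_is_i$. If $\inf_gJ_t(\rho,g)\geq J^0$, then $J_t(\rho,g_t^0)\geq J^0$. Equality then holds throughout (\ref{left}), and Lemma \ref{gibbs} gives $\rho=\rho^0$. If $g$ solves the problem, then $J_t(\rho^0,g)\leq J^0$, and (\ref{right}) gives $Hg=Hg_t^0$. The converse holds because the cost depends on $g$ only through $Hg$. Finally, by (\ref{key}) and Lemma \ref{gibbs}, the penalized cost is at most $-\frac\lambda2\ln\det S$, with equality at $\rho^0$. \qed
\end{pf}

\begin{rmk}\label{rem_norm}
Definition (\ref{ball}) does not ask $\tilde\phi_t(\cdot|\xi_t)$ to have mass one for each $\xi_t$. This convention is spelled out in \cite[Section III]{LN13}, and the formula for $\tilde V_{t+1}$ depends on it. Indeed, by (\ref{newlaw}), passing to $\rho^0$ raises the trace of the covariance of $x_{t-L+1}=Hg_t^0(y_t)+He$ by $\sum_ip_i(s_i-1)>0$. Since $x_{t-L+1}$ is a block of $\xi_t$, a transition density normalized for each $\xi_t$ could not change its law.
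\end{rmk}

\section{Other ambiguity sets}\label{sec_5}

The proof of Theorem \ref{main} starts from the nominal estimator, before the choice of nature is known. A symmetry explains why this is the right candidate. The argument is the usual averaging device of minimax theory, see e.g. \cite[Chapter 5]{LC}, and it is not specific to the KL divergence.

\begin{proposition}
Let $F:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex with $F(1)=0$, and let $\mathcal B_t^F$ be the set (\ref{ball}) with $F(\rho)$ in place of $\rho\ln\rho$. For every measurable $g$ we have, with values in $[0,\infty]$,
\[
\sup_{\rho\in\mathcal B_t^F}J_t(\rho,g_t^0)\leq\sup_{\rho\in\mathcal B_t^F}J_t(\rho,g).
\]
\end{proposition}

\begin{pf}
The vectors $(\xi_t,z_t)$ and $w=(\xi_t,v_t)$ determine each other, so we regard $\rho$ as a function of $w$. The residual $w-\Es[w|y_t]$ is centered, Gaussian and independent of $y_t$. Hence the reflection $w\mapsto w'=2\Es[w|y_t]-w$ preserves the nominal law. By linearity it fixes $y_t$ and sends $e$ to $-e$. If $\rho\in\mathcal B_t^F$, then $\rho'(w)=\rho(w')$ is also in $\mathcal B_t^F$. With $d=g(y_t)-g_t^0(y_t)$, the parallelogram law gives
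\[
J_t(\rho,g)+J_t(\rho',g)=\tfrac12\,\Es\big[\rho\,(\|H(e-d)\|^2+\|H(e+d)\|^2)\big]\geq2J_t(\rho,g_t^0).
\]
So one of the two costs on the left is at least $J_t(\rho,g_t^0)$. \qed
\end{pf}

This result concerns a single time step. For general $F$ the least favorable law need not be Gaussian, and so the recursion need not continue.

\section{Conclusion}\label{sec_6}

We have proved the theorem of Yi and Zorzi by replacing one factor in the joint density of the nominal error and the observation. Gibbs' inequality shows that nature cannot do better, and independence shows that the estimator cannot do better. The same computation yields the perturbed covariance, the equation for the multiplier and the uniqueness of the least favorable model.

\begin{thebibliography}{99}

\bibitem{Moore}
J.~B. Moore, Discrete-time fixed-lag smoothing algorithms, Automatica 9 (1973) 163--173.

\bibitem{HS}
L.~P. Hansen, T.~J. Sargent, Robustness, Princeton University Press, 2008.

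\bibitem{LN04}
B.~C. Levy, R. Nikoukhah, Robust least-squares estimation with a relative entropy constraint, IEEE Trans. Inform. Theory 50 (2004) 89--104.

\bibitem{LN13}
B.~C. Levy, R. Nikoukhah, Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance, IEEE Trans. Automat. Control 58 (2013) 682--695, arXiv:1004.2519.

\bibitem{Z17}
M. Zorzi, On the robustness of the Bayes and Wiener estimators under model uncertainty, Automatica 83 (2017) 133--140, arXiv:1508.01904.

\bibitem{YZdeg}
S. Yi, M. Zorzi, Robust Kalman filtering under model uncertainty: the case of degenerate densities, arXiv:2108.11266 (2021).

\bibitem{YZsigma}
S. Yi, M. Zorzi, A robust approach to sigma point Kalman filtering, arXiv:2506.04815 (2025).

\bibitem{YZ}
S. Yi, M. Zorzi, Robust fixed-lag smoothing under model perturbations, arXiv:2210.16802 (2022).

\bibitem{FDP}
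M. Fau\ss, A. Dytso, H.~V. Poor, MMSE bounds under Kullback--Leibler divergence constraints on the joint input-output distribution, arXiv:2006.03722 (2020).

\bibitem{Csiszar}
I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, Ann. Probab. 3 (1975) 146--158.

\bibitem{LC}
E.~L. Lehmann, G. Casella, Theory of Point Estimation, 2nd ed., Springer, 1998.

\end{thebibliography}

\end{document}
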